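# What a Source Classifier Is Worth: Optimal Mistake Bounds for Heterogeneous Online Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Transfer Learning (OTL) uses a classifier trained on source features to predict a stream described by other features. Existing mistake bounds gain from this classifier only when it is accurate on the target or close to a good target classifier. We show that neither is needed. A source classifier that nearly minimizes its own training objective, combined with unlabeled data, removes the source features from the problem, even if it predicts no better than chance. When new features are added to old ones, a one-pass algorithm attains the optimal mistake bound of the new features alone, plus terms that vanish as the source and unlabeled samples grow. We determine the minimax number of mistakes, up to universal constants, in three settings: (i) added features, (ii) arbitrary feature spaces with no shared coordinate, and (iii) adversarial sequences whose instances are known beforehand. In the third setting, a standard cryptographic assumption rules out an efficient optimal algorithm.

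*Keywords:* Transfer learning, Online learning, Mistake bounds, Unlabeled data

## 1. Introduction

A deployed classifier often outlives both its training data and its feature set. OTL, as developed by Zhao, Hoi, Wang and Li [26], asks how such a source classifier can reduce the mistakes made on a new stream. The difficult case is heterogeneous OTL, in which the features change. This can happen in two ways.

As a first example, a hospital has a risk score fitted to many past records and starts to run a new laboratory test. The old score may be poor, and the correct weights of the old features may change completely once the test is included. We call this OTL with *added features*.

As a second example, a service replaces one text encoder by another. The two representations share no coordinate, and the old one is no longer computed at prediction time. We call this OTL across *arbitrary feature spaces*. In both examples, unlabeled instances described by both sets of features are cheap.

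For added features, Zhao et al. give two kinds of guarantee. Suppose the source has mean squared error $L$ on $T$ target examples. Suppose also that a unit-margin separator has old weights within distance $A$ of the source weights and new weights of norm $B$. Their ensemble makes $TL+O(1)$ mistakes, and their co-regularized algorithm makes $O(A^2+B^2)$. They ask exactly how much a source classifier can help, and how to transfer between entirely different representations. We answer both questions for heterogeneous OTL with linear classifiers.

The key idea is to use the equation that the source classifier solves. Its optimality condition reveals the correlation of the label with each old feature. With unlabeled data, this gives the gradient in the old weights at *every* target model. Our algorithm therefore trains the old weights only on source predictions, and the new weights only on true labels. Let $\varepsilon$ be the norm of the source's population gradient and $U$ the number of unlabeled instances. We prove that the minimax number of mistakes has order

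$$\min\Big\{TL,\;\;A^2+B^2,\;\;B^2+TA\big(\varepsilon+\sqrt{L/U}\big)\Big\}.\tag{1}$$

The first two terms are those of [26], the third is new, and no fourth is possible. The gain can be as large as the horizon allows. If $L=1$, $A^2=T$ and $B=O(1)$, the earlier bounds have order $T$, while source and unlabeled samples of size $T^3$ give $O(1)$ mistakes.

For arbitrary feature spaces, we give a one-pass algorithm that pays only for the part of the target predictor that the source features cannot express. We then find the minimax rate in terms of the residual spectrum of the target features given the source features. Finally, we show that adversarial sequences raise the term $B^2$ by exactly a logarithmic factor, and make the gain computationally unattainable.

Section 2 discusses earlier work. Section 3 treats the two heterogeneous settings, Section 4 treats shifting and adversarial streams, and Section 5 concludes. The paper is theoretical and reports no experiments.

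## 2. Related work

Our work draws on two topics: transfer from a trained model, and learning from moments.

Work on transfer from a trained model has largely kept the two mechanisms of [26]. Kuzborskij and Orabona [16] obtain fast rates when a combination of source hypotheses has low target risk. Hou et al. [14] ensemble models on old and new features. Yan et al. [24] and Wu et al. [23] bridge different feature spaces with co-occurrence data, which our unlabeled pool also provides. Kwon and Ham [17] use such pairs in regression, and gain when the residual of the source prediction is small or smooth. Blitzer et al. [6] couple source and target subspaces through unlabeled data. Our bounds need no useful source prediction, and they give an unbounded improvement even when that prediction is identically zero.

It is known that a fitted model supplies moment equations. Statisticians use them to improve estimates of a larger model [9, 27], and linear regression with added inputs is studied in [21]. Li and Cai [18] argue that the value of a weak teacher differs from its accuracy, and analyze regression on the directions that the teacher leaves unresolved. Our condition on the source is a form of multiaccuracy [13]. Label–feature moments determine a halfspace robustly under a margin [10]. Patrini et al. [20] run gradient descent from these moments and unlabeled data, and our update of the old weights is their idea applied to one block of coordinates.

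Estimating the remaining moments from the stream would lead to a term of order $B\sqrt T$. Our contributions are the split update that replaces this term by $B^2$, its extension to source features that are never observed online, and the matching lower bounds. Standard proof devices are credited where they are used.

## 3. Heterogeneous Online Transfer Learning

We first describe the model, and then give an algorithm and a minimax theorem for each of the two settings.

### 3.1. Problem formulation

An example $(x,z,y)$ has distribution $D$. Here $y\in\{\pm1\}$, and the source features $x$ and new features $z$ lie in the unit balls of Euclidean spaces of any dimensions. The *stream* consists of $T$ independent examples, each label being revealed after the learner predicts it. The *pool* consists of $U$ further independent pairs $(x,z)$, whose labels are never revealed. We denote the number of mistakes by $M$.

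The source classifier is a vector $v$, with a known regularization weight $\lambda\ge0$ and a known nondecreasing 1-Lipschitz link $\varphi:\mathbb R\to[-1,1]$. Its soft prediction is $p(x)=\varphi(v\cdot x)$. Let $L$ and $\varepsilon$ satisfy

$$\mathbb E(y-p(x))^2\le L,\qquad \|r\|\le\varepsilon,\qquad\text{where }r=\mathbb E[(y-p(x))x]-\lambda v.\tag{2}$$

If $\Phi'=\varphi$, then $-r$ is the gradient at $v$ of

$$\mathbb E[\Phi(v\cdot x)-y\,v\cdot x]+\tfrac\lambda2\|v\|^2.\tag{3}$$

The link $\tanh(s/2)$ gives logistic regression. The link $\operatorname{clip}(s)=\max\{-1,\min\{1,s\}\}$ gives, after rescaling, the predictions used in [26].

Thus $L$ measures accuracy and $\varepsilon$ measures optimality. Sampling error, optimization error and domain shift all enter through $\varepsilon$. A minimizer of (3) has $\varepsilon=0$, however badly it predicts.

We write $\ell(s)=\max\{0,1-s\}$ and $\operatorname{sign}(0)=1$, and $\log$ has base 2. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

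To *round* $g\in[-1,1]$ is to predict $+1$ with probability $(1+\operatorname{clip}(2g))/2$. Rounding errs with probability at most $\frac12\max\{0,1-2yg\}\le\frac12(y-g)^2$. We also use Weighted Majority, which makes at most $3(M^*+\log n)$ mistakes when the best of its $n$ experts makes $M^*$ [8].

### 3.2. Online Transfer Learning with added features

Here the stream shows both $x$ and $z$, and we predict with scores $a\cdot x+b\cdot z$. The old weights $a$ stay in a ball $K$ of radius $A$. An *ascent step* in direction $q_j$ adds $Aq_j/(\sum_{i\le j}\|q_i\|^2)^{1/2}$ to the current point and projects onto $K$. A zero direction leaves the point unchanged.

**Algorithm 1** Split Perceptron.

Set $k=\lfloor U/T\rfloor$ and $b_1=0$, and let $a$ be the center of $K$. For $t=1,\dots,T$:

1. For $i=1,\dots,k$: record $a_{t,i}=a$, take a fresh pool pair $(x,z)$, and compute $g=\operatorname{clip}(a\cdot x+b_t\cdot z)$. Make an ascent step on $a$ in direction $q_{t,i}=(p(x)-g)x+\lambda v$.
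2. Draw $a_t$ uniformly from $a_{t,1},\dots,a_{t,k}$.
3. Receive $(x_t,z_t)$ and predict by rounding $g_t=\operatorname{clip}(a_t\cdot x_t+b_t\cdot z_t)$.
4. Receive $y_t$ and set $b_{t+1}=b_t+(y_t-g_t)z_t$.

Each example is used once, in time linear in its dimension. Step 4 is a GLM-tron update [15]. The analysis needs a standard regret bound for adaptive steps, in the style of [1].

**Lemma 1.** *If ascent steps in directions $q_1,\dots,q_n$ are made successively from points $u_1,\dots,u_n\in K$, then every $u^*\in K$ satisfies*
$$\sum_jq_j\cdot(u^*-u_j)\le3A\Big(\sum_j\|q_j\|^2\Big)^{1/2}.$$

The proof is in Appendix A.

**Theorem 1.** *Let $U\ge T$. For any $a^*\in K$ and any $b^*$, put $\bar\ell=\mathbb E\,\ell(y(a^*\cdot x+b^*\cdot z))$ and*
$$\Gamma=\|b^*\|^2+4T\bar\ell+17AT\big(\varepsilon+\sqrt{L/U}\big).$$
*Then Algorithm 1 satisfies*
$$2\,\mathbb EM\;\le\;Q:=\mathbb E\sum_t(y_t-g_t)^2\;\le\;\Big(\sqrt\Gamma+9A\sqrt{T/U}\Big)^2.$$

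**Proof.** The first inequality follows from the rounding rule. For any scores $f,f^*$ and $g=\operatorname{clip}(f)$, we have $(y-g)(g-f)\ge0$ and $(y-g)(f^*-y)=|y-g|(yf^*-1)\ge-2\ell(yf^*)$. Hence
$$(y-g)(f^*-f)\ge(y-g)^2-2\ell(yf^*).$$
Step 4 gives
$$2(y_t-g_t)(b^*-b_t)\cdot z_t\le\|b^*-b_t\|^2-\|b^*-b_{t+1}\|^2+(y_t-g_t)^2.$$
Take $f$ and $f^*$ to be the scores of $(a_t,b_t)$ and $(a^*,b^*)$, and sum over the stream. This yields
$$Q\le\|b^*\|^2+4T\bar\ell+2R,\qquad R=\mathbb E\sum_t(y_t-g_t)(a^*-a_t)\cdot x_t.\tag{4}$$

We bound $R$ on the pool, attaching to each pool pair its unseen label. Every example is independent of the weights with which it is processed, and $a_t$ is uniform among the $a_{t,i}$. Therefore the expected sum over the stream of any function of the weights and the example is $1/k$ times the corresponding expected sum over the pool.

By (2), the conditional mean of $q_{t,i}$ is that of $(y-g)x-r$. Lemma 1 and Jensen's inequality now give
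$$R\le\frac{3A}k\Big(\mathbb E\sum_{t,i}\|q_{t,i}\|^2\Big)^{1/2}+2AT\varepsilon.$$
We have $\|q_{t,i}\|\le|y-g|+|y-p(x)|+\|\lambda v\|$, and (2) implies $\|\lambda v\|\le\sqrt L+\varepsilon$. By Minkowski's inequality, the square root above is at most $\sqrt{kQ}+\sqrt{kT}(2\sqrt L+\varepsilon)$.

Substituting into (4) and using $k\ge U/(2T)$ gives $Q\le\Gamma+9A\sqrt{TQ/U}$. Solving for $\sqrt Q$ completes the proof. □

**Remark.** For separable data with $\varepsilon=0$, the bound on $\mathbb EM$ tends to $\|b^*\|^2/2$ as $U\to\infty$. This constant is optimal even when there are no old features. On $m$ equally likely orthonormal instances with random labels, $\|b^*\|^2=m$, and any learner errs with probability $1/2$ at the first appearance of each instance. In this limit the old features cost nothing.

For the lower bounds we use a form of Assouad's method [22]. For discrete laws, write $\operatorname{Hel}^2(P,P')=\frac12\sum(\sqrt P-\sqrt{P'})^2$.

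**Lemma 2.** *Consider discrete problems indexed by $\sigma\in\{\pm1\}^m$, in which the learner's information about $\sigma$ consists of independent observations. Let $H_1,\dots,H_m$ be disjoint sets of instances, each of probability $\pi$. Suppose that flipping $\sigma_j$ preserves the law of the instance on $H_j$ and flips its deterministic label. Suppose also that the squared Hellinger distances caused by this flip sum to at most $1/8$ over all observations. Then every learner has $\mathbb EM\ge Tm\pi/4$ for some $\sigma$.*

The proof is in Appendix A. We say that weights *separate* $D$ if their score $f$ satisfies $yf\ge1$ almost surely.

**Theorem 2.** *Let $T,U\ge1$, $A>0$, $B\ge7$, $0<L\le1$ and $\varepsilon\ge0$. Consider all sources and distributions that satisfy (2) and have a separator with $\|a^*-v\|\le A$ and $\|b^*\|\le B$. Over this class,*
$$\inf_{\text{learner}}\ \sup\ \mathbb EM\;\asymp\;\min\Big\{TL,\;A^2+B^2,\;B^2+TA\big(\varepsilon+\sqrt{L/U}\big)\Big\}.$$

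**Proof.** *Upper bound.* Predicting $\operatorname{sign}p(x)$ costs at most $TL$ expected mistakes. The Perceptron with step $1/2$, started at $(v,0)$, reduces its squared distance to $(a^*,b^*)$ by at least $1/2$ per mistake. It therefore makes at most $2(A^2+B^2)$ mistakes.

If $U\ge T$ and $A^2\le LU$, then $A^2T/U\le TA\sqrt{L/U}$, and Theorem 1 with $K$ centered at $v$ gives the third term. In the other cases that term is redundant. If $A^2>LU$, then $TA\sqrt{L/U}>TL$. If $U<T$, then $TA\sqrt{L/U}\ge A\sqrt{TL}\ge\min\{A^2,TL\}$.

*Lower bound.* The claimed rate is at most
$$\min\{TL,B^2\}+\min\{TL,A^2,TA\varepsilon\}+\min\{TL,A^2,TA\sqrt{L/U}\},$$
so it suffices to force each summand separately. The first dominates when $A<1$, so for the other two we assume $A\ge1$.

Take $\varphi=\operatorname{clip}$, $\lambda=0$ and $v=2e_0$. All unassigned probability goes to the example $(e_0/2,e_0,+1)$, on which $p=y$. On every other example below, $p=0$.

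(a) Let $m=\lfloor B^2\rfloor-4$ and $\pi=\min\{L/m,1/(8T)\}$. For each $j\le m$, with probability $\pi$ draw $y$ uniformly and output $(0,y\sigma_je_j,y)$. Then $r=0$, and $a^*=v$, $b^*=2e_0+\sum_j\sigma_je_j$ separate. The law of the pool does not depend on $\sigma$, and each stream example contributes $\pi$ to the Hellinger sum. Lemma 2 gives $\frac14\min\{TL,m/8\}$ mistakes.

For the other two summands, let $m=\lfloor A^2\rfloor$, and let $x=e_j$ with probability $L/m$ for each $j\le m$. Given $x=e_j$, with probability $\theta$ set $z=0$ and $y=\sigma_j$. Otherwise set $z=ye_0$, with the law of $y$ specified below. The weights $a^*=v+\sum_j\sigma_je_j$ and $b^*=2e_0$ separate. With $H_j=\{(e_j,0)\}$, Lemma 2 gives $TL\theta/4$ mistakes once its Hellinger condition holds.

(b) Let $y$ be uniform when $z\ne0$, and take
$$\theta=\min\{1,\ \varepsilon\sqrt m/L,\ m/(16LT)\}.$$
Then $\|r\|=L\theta/\sqrt m\le\varepsilon$. The pool contributes nothing to the Hellinger sum, and the stream contributes $TL\theta/m\le1/16$. This forces the second summand.

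(c) Given $x=e_j$, give the outcome $(z\ne0,\ y=\sigma_j)$ probability $\frac12-\theta$, and the outcome $(z\ne0,\ y=-\sigma_j)$ probability $\frac12$. Now $y$ is uniform given $x=e_j$, so $r=0$. A pool pair contributes
$$\frac Lm\Big(\sqrt{1/2}-\sqrt{1/2-\theta}\Big)^2\le\frac{2L\theta^2}m.$$
A stream example contributes a further $L\theta/m$, so at most $2L\theta/m$ in all. With
$$\theta=\min\Big\{\tfrac12,\ \sqrt{m/(32LU)},\ m/(32LT)\Big\},$$
the sum is at most $1/8$. This forces the third summand. □

**Remark.** When $U\le T$, the rate is $\min\{TL,A^2+B^2\}$ even if $\varepsilon=0$. So the bounds of [26] are optimal without a pool, and unlabeled data are necessary for any improvement.

The parameters $A,B,L,\varepsilon$ need not be known. Apply Weighted Majority to the source, the Perceptron, and copies of Algorithm 1 with radii $1,2,4,\dots$ up to $2\sqrt U$. This adds only $O(\log\log(U+4))$ to the rate.

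We next bound $\varepsilon$ for a source trained on a finite sample.

**Proposition 1.** *If $\lambda>0$ and $v$ minimizes the empirical version of (3) on $N$ independent copies of $(x,y)$, then $\mathbb E\|r\|\le4/\sqrt N+16/(\lambda N)$.*

The proof is in Appendix A.

**Corollary 1.** *Let the source be trained in this way with $\lambda\ge N^{-1/2}$, independently of the stream and pool. Over distributions having a separator with $\|a^*\|\le A$ and $\|b^*\|\le B$, where $B\ge7$, the minimax number of mistakes has order*
$$\min\Big\{T,\;A^2+B^2,\;B^2+\frac{TA}{\sqrt{\min\{N,U\}}}\Big\}.$$
*The order is unchanged if the learner also receives the whole source sample.*

**Proof.** For the upper bound, repeat the preceding argument with center $0$ and $L=4$, conditionally on the source sample. Then apply Proposition 1.

For the lower bound, use (a)–(c) with $L=1$ and $\varepsilon=1/(4\sqrt N)$. The separators remain valid when $v$ is dropped from $a^*$. In (a) and (c), the law of $(x,y)$ does not depend on $\sigma$. In (b), the source sample adds $N(1-\sqrt{1-\theta^2})/m\le N\theta^2/m\le1/16$ to the Hellinger sum. □

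**Remark.** In the minimax sense, storing a logistic classifier is thus as good as storing its training data. The training loss matters, because the hinge loss discards conditional probabilities [3]. In (b), take $L=1$ and $\theta=\min\{1/4,m/(8T)\}$, and put $y=+1$ whenever $z\ne0$. The minimizer of the expected hinge loss on the old features is then $\sum_je_j$ for every $\sigma$. By Lemma 2, a learner with this source makes $\Omega(\min\{T,A^2\})$ mistakes, whatever the size of the pool.

### 3.3. Online Transfer Learning across arbitrary feature spaces

Now the stream shows only $z$, so the source classifier cannot even be evaluated on it. We write the target weights as $a+b$. Labels train $b$. The pool trains $a$ together with a vector $u$ in the source space, while keeping $a\cdot z$ close to $u\cdot x$.

Discrepancies are penalized by $\rho(s)=\max\{0,|s|-\frac14\}$, which satisfies $\rho(s)\le s^2$. Let $\rho'$ be a subgradient of $\rho$. Here $K$ is the ball of radius $A$ about the origin in the space of pairs $(a,u)$.

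**Algorithm 2** Bridged Perceptron.

Set $k=\lfloor U/T\rfloor$ and $(a,u)=0$, and choose any $b_1$. For $t=1,\dots,T$:

1. For $i=1,\dots,k$: record $(a,u)$, take a fresh pool pair $(x,z)$, and compute
$$g=\operatorname{sign}((a+b_t)\cdot z),\qquad\Delta=a\cdot z-u\cdot x,\qquad q=\tfrac12\big((p(x)-g)x+\lambda v\big).$$
Make an ascent step on $(a,u)$ in direction $G=(-\rho'(\Delta)z,\ q+\rho'(\Delta)x)$.
2. Draw $(a_t,u_t)$ uniformly from the $k$ pairs just recorded.
3. Receive $z_t$ and predict $g_t=\operatorname{sign}((a_t+b_t)\cdot z_t)$.
4. Receive $y_t$ and set $b_{t+1}=b_t+\frac14(y_t-g_t)z_t$.

**Theorem 3.** *Let $U\ge T$. For every $(a^*,u^*)\in K$ and every $b^*$, with $w=a^*+b^*$, Algorithm 2 satisfies*
$$\mathbb EM\le4\|b^*-b_1\|^2+4T\,\mathbb E\,\ell(y\,w\cdot z)+8T\,\mathbb E\,\rho(a^*\cdot z-u^*\cdot x)+60AT\big(\varepsilon+U^{-1/2}\big).$$

**Proof.** Fix the current weights and an example, including its possibly unseen $x$. Put $\delta=(y-g)/2$, so that $|\delta|$ indicates a mistake, and put $\Delta^*=a^*\cdot z-u^*\cdot x$. Since $\delta\,(a+b)\cdot z\le0$,
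$$|\delta|-\ell(y\,w\cdot z)\le\delta\,(w-a-b)\cdot z=\delta(b^*-b)\cdot z+\delta(u^*-u)\cdot x+\delta(\Delta^*-\Delta).$$
The last term is at most $|\delta|/2+\rho(\Delta^*)+\rho(\Delta)$. Therefore
$$\frac{|\delta|}2\le\delta(b^*-b)\cdot z+\Big[\delta(u^*-u)\cdot x+\rho(\Delta)-\rho(\Delta^*)\Big]+2\rho(\Delta^*)+\ell(y\,w\cdot z).\tag{5}$$

By step 4 and telescoping, the first term on the right sums over the stream to at most $\|b^*-b_1\|^2+M/4$.

As in Theorem 1, we evaluate the bracket on the pool. Convexity of $\rho$ gives
$$G\cdot(a^*-a,\,u^*-u)\ge q\cdot(u^*-u)+\rho(\Delta)-\rho(\Delta^*).$$
The conditional mean of $q$ is that of $\delta x-r/2$. Also $\|\lambda v\|\le2+\varepsilon$, so $\|G\|\le2+\sqrt2+\varepsilon/2$. By Lemma 1, the expected sum of the bracket over the stream is at most
$$3A\big(2+\sqrt2+\varepsilon/2\big)\sqrt{T/k}+AT\varepsilon\le15AT\big(\varepsilon+U^{-1/2}\big).$$
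Summing (5) and rearranging gives the result. □

The algorithm competes with the best decomposition of $w$ without being told any correspondence between the two spaces. To measure what remains to be learned, define the residual matrix $S$ by
$$a^\top Sa=\min_u\mathbb E(a\cdot z-u\cdot x)^2.$$
This is the Schur complement of $\mathbb E\,xx^\top$ in the second-moment matrix of $(x,z)$. It does not involve labels.

The next two lower bounds hide $d$ labels from the source by balancing them with *selector* examples. Let $n=2^d$ and $\sigma\in\{\pm1\}^d$. For $\tau\in\{\pm1\}^d$, put $y_\tau=+1$ if $\tau=\sigma$ and $y_\tau=-1$ otherwise. With $\bar p=2/n-1$, direct calculation gives
$$\sum_\tau(y_\tau-\bar p)=0,\qquad\sum_\tau(y_\tau-\bar p)\tau=2\sigma,\qquad\sum_\tau(y_\tau-\bar p)^2\le4.\tag{6}$$

**Theorem 4.** *Let $W\ge2$ and $s_1=s_2\ge s_3\ge\dots\ge0$, with $s_1>0$. Put*
$$\zeta_j=W^2\min\{1,Ts_j\},\qquad h=\max_j\min\{j,\zeta_j\}.$$
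*Consider all problems in which $r=0$, the $j$-th largest eigenvalue of $S$ is at most $s_j$ for every $j$, and $y\,w\cdot z\ge1$ almost surely for some $\|w\|\le W$. If the learner knows the law of $(x,z)$, then*
$$\inf_{\text{learner}}\ \sup\ \mathbb EM\;\asymp\;\min\Big\{T,\;\;h+\sum_{j:\,\zeta_j>h}\log\frac{\zeta_j}h\Big\}.$$
*The upper bound does not need $s_1=s_2$.*

**Proof.** Let $J=\{j:\zeta_j>h\}$, and denote the sum of logarithms by $\Sigma$. The definition of $h$ gives $|J|\le h$.

*Upper bound.* Work in an eigenbasis of $S$, and write $|w|^2=\sum_j\min\{1,Ts_j\}w_j^2$. Given $b_1$, split $w-b_1$ into $b^*-b_1$, on the coordinates with $Ts_j\ge1$, and $a^*$, on the others. Let $u^*$ be the least-norm minimizer in the definition of $a^{*\top}Sa^*$.

If $\|b_1\|\le W$, the known law of $(x,z)$ provides a finite bound $A$ on $\|(a^*,u^*)\|$. The learner can sample a pool so large that the last term of Theorem 3 is at most $h$. As $\rho(s)\le s^2$, Algorithm 2 then has $\mathbb EM\le8|w-b_1|^2+h$.

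The coordinates outside $J$ contribute at most $h$ to $|w|^2$. On the coordinates in $J$, the ball of radius $W$ is, in the norm $|\cdot|$, an ellipsoid with semi-axes $\sqrt{\zeta_j}>\sqrt h$. By comparison of volumes, it contains a $\sqrt h$-net of size at most $\prod_{j\in J}3\sqrt{\zeta_j/h}$.

Run one copy of Algorithm 2 from each net point. One copy has $\mathbb EM\le17h$, so Weighted Majority achieves $O(h+\Sigma)$. The bound $T$ is trivial.

*Lower bound, first term.* Throughout the lower bound, $\varphi=\operatorname{clip}$ and $\lambda=0$. Let $v=2e_0$ and
$$m=\lceil h/4\rceil,\qquad\alpha^2=2m/W^2\le1,\qquad\pi=\frac{\min\{1,h\}}{8\max\{T,m\}}.$$
Give probability $\pi$ to $(0,\alpha e_j,\sigma_j)$ for each $j\le m$, and the remaining probability to $(e_0/2,e_0,+1)$.

Then $r=0$, and $w=e_0+\sum_j\sigma_je_j/\alpha$ separates, with $\|w\|^2=1+W^2/2\le W^2$. The $m$ nonzero eigenvalues of $S$ equal $\pi\alpha^2\le h/(TW^2)$. This is at most $s_m$, because $m\le\lceil h\rceil$ implies $\zeta_m\ge h$. Lemma 2 gives at least $\min\{T,h\}/128$ mistakes.

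*Lower bound, second term.* For each $i$ with $2i\in J$, let $d_i=\lfloor\frac1{14}\log(\zeta_{2i}/h)\rfloor$. Since $\zeta_1=\zeta_2$ and $\zeta_{2i+1}\le\zeta_{2i}$, we have $\sum_id_i\ge\Sigma/42-h$. If this total exceeds $T$, reduce the $d_i$ until it equals $T$. If all $d_i$ vanish, the first term already suffices. Otherwise $W^2\ge2^{14}$.

Each $i$ with $d_i\ge1$ receives a block of fresh coordinates and a sign vector $\sigma\in\{\pm1\}^{d}$. Within the block, write $d=d_i$, $n=2^d$ and $\alpha^2=\zeta_{2i}/W^2$. The block has source coordinates $e_*,e_1,\dots,e_d$ and two auxiliary coordinates, denoted by $\xi$. Let $\omega_\tau$, $\tau\in\{\pm1\}^d$, be $n$ equally spaced points on the unit circle. With $\pi=1/(16T)$, the block contains:

- for each $l\le d$, an example of probability $\pi$ with $x=e_l/n^2$, $\xi=0$ and label $\sigma_l$;
- for each $\tau$, a selector of probability $\pi/n$ with $x=e_*/2-\tau/(2n)$, $\xi=\alpha\omega_\tau$ and label $y_\tau$.

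The remaining probability goes to $x=e_0/2$, $\xi=0$, $y=+1$. The target features are $z=(x,\xi)/2$. The source has weight $2$ on $e_0$, weight $2\bar p$ on each block's $e_*$, and weight zero elsewhere.

By (6), $r=0$. Only the auxiliary coordinates contribute to $S$, and $\pi\alpha^2\le s_{2i}$. The eigenvalues of $S$ are thus dominated by $s_2,s_2,s_4,s_4,\dots$, as required.

Within a block, use the score
$$n^2\,\sigma\cdot x+2(n^2-n^4)\,e_*\cdot x+(n^4/\alpha)\,\omega_\sigma\cdot\xi.$$
It equals $\sigma_l$ on the $l$-th example. On selector $\tau$ it is within $n^2/4$ of $n^2-n^4(1-\omega_\sigma\cdot\omega_\tau)$. Since $1-\omega_\sigma\cdot\omega_\tau\ge8/n^2$ for $\tau\ne\sigma$, it separates the block.

As a linear function of $z$, this score has squared norm at most $24n^8/\alpha^2\le W^2/(2h)$, because $64n^8\le n^{14}\le\zeta_{2i}/h$. There are at most $h$ blocks, and the remaining example adds $16$ to the squared norm. Hence $\|w\|\le W$.

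Neither the source nor the law of $(x,z)$ depends on the signs. Flipping one sign changes labels of total probability at most $2\pi$. Lemma 2 therefore gives $\sum_id_i/64$ mistakes. Together with the first term, this proves the theorem. □

**Remark.** Without source features, $S$ is the whole second-moment matrix of $z$. The source classifier removes everything that is linearly predictable from $x$. If $S$ has rank $k$, then $O(k\log W)$ mistakes suffice in any dimension. The net can be exponentially large, so the efficient guarantee remains that of Theorem 3.

## 4. Extension to shifting and adversarial streams

We return to added features and drop the assumption that the stream is drawn from $D$.

### 4.1. Bounded distribution shift

Suppose that each stream example, conditionally on everything before it (including the unseen pool labels), has density at most $\kappa$ with respect to $D$. This is the smoothed adversary of [12]. It covers unknown, time-varying covariate and label shifts. The quantities $\varepsilon$ and $\bar\ell$ still refer to $D$, so the source may be far from optimal on the stream.

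**Theorem 5.** *Let $n=\lceil\kappa T\rceil\le U$, and let the pool contain $2U$ pairs. There is a learner that, for all $a^*\in K$ and $b^*$, satisfies*
$$\mathbb EM\lesssim\Big(1+\|b^*\|^2+n\bar\ell+nA\big(\varepsilon+U^{-1/2}\big)\Big)\log(n+1).$$

**Proof.** We guess mistake patterns, as in [5]. Use $n$ pool pairs as a simulated stream, and fix the random choices of Algorithm 1. For each of the $2^n$ labelings, run the algorithm, and take the average of its $n$ soft predictors as an expert.

Define a prior on labelings sequentially: each label disagrees with the sign of the current soft prediction with probability $1/(n+1)$. Let $\hat Q$ be the total squared error of the run with the true labels. The prior weight $P$ of that run satisfies $\ln(1/P)\le1+\hat Q\ln(n+1)$. By convexity and the density bound, its expert has expected total squared error at most $\kappa T\,\mathbb E\hat Q/n\le\mathbb E\hat Q$ on the real stream.

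The squared error on $[-1,1]$ is $\frac18$-exp-concave. Exponential weighting therefore exceeds the error of this expert by at most $8\ln(1/P)$ [8]. After rounding, $\mathbb EM\le4+5\ln(n+1)\,\mathbb E\hat Q$.

Now apply Theorem 1 with horizon $n$ and $L=4$. The term $A^2n/U$ is at most $An/\sqrt U$ unless $A>\sqrt U$, in which case the claim is trivial. □

### 4.2. Arbitrary sequences

Now let the $T$ examples be arbitrary. The pool consists of their own unlabeled instances, as in transductive online learning [4]. The expectations in (2) become averages over the sequence.

The following lemma shows that a rough guess of the new features' contribution determines almost all labels.

**Lemma 3.** *From the pool, the source and any real function $\gamma$ of the instance, one can construct a classifier with the following property. If $a^*\in K$ and $|\gamma^*_t-\gamma(x_t,z_t)|\le\frac12$ for all $t$, the classifier makes at most*
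$$4\sum_t\ell\big(y_t(a^*\cdot x_t+\gamma_t^*)\big)+4AT\varepsilon$$
*mistakes on the sequence.*

The proof is in Appendix A.

**Theorem 6.** *Let $A>0$, $B\ge7$, $1/T\le L\le1$ and $\varepsilon\ge0$. Over sequences that satisfy (2) and have a separator with $\|a^*-v\|\le A$ and $\|b^*\|\le B$, the minimax expected number of mistakes has order*
$$\min\Big\{TL,\;A^2+B^2,\;B^2\log\big(2+T/B^2\big)+TA\varepsilon\Big\}.$$
*This holds whether or not the order of the instances is announced.*

**Proof.** *Upper bound.* The first two terms follow as in Theorem 2. For the third we use Zhang's covering argument [25]. Start from $b=0$. While some $t$ has $|(b^*-b)\cdot z_t|>\frac12$, add $\pm z_t/2$ to $b$, with the sign of this inner product.

Each step lowers $\|b^*-b\|^2$ by more than $\frac14$, so there are at most $n=\lfloor4B^2\rfloor$ steps. The final $b$ lies in a set of at most $\binom{2T+n}n$ vectors determined by the pool. Apply Lemma 3 to $\gamma=b\cdot z$ for each of these vectors, and combine the classifiers by Weighted Majority.

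*Lower bound.* Let $\mu=\min\{TL,A^2,B^2\log(2+T/B^2)\}$. It suffices to force each of $\min\{TL,B^2\}$, $\min\{TL,A^2,TA\varepsilon\}$ and $\mu$.

Take $\varphi=\operatorname{clip}$, $\lambda=0$ and $v=2e_0$, and pad each sequence with $(e_0/2,0,+1)$. In each construction the instances are fixed and the initial labels are independent uniform signs. Any learner errs on half of those labels in expectation.

For the first quantity, use $(0,e_j,\sigma_j)$ for $j\le\lfloor\min\{TL,B^2\}\rfloor$.

For the second, let $m$ be its integer part. If $m=0$, the first quantity dominates. Otherwise use $((\sqrt m/A)e_j,0,\sigma_j)$ for $j\le m$. Then $a^*=v+A\sigma/\sqrt m$ separates, and $T\|r\|=m/A\le T\varepsilon$.

For the third we may assume $\mu>5B^2$, since otherwise the first quantity is at least $\mu/5$. Take $m=\lfloor B^2/37\rfloor$ blocks of $d=\lfloor\mu/(5B^2)\rfloor$ signs each. Begin with the $md$ examples $(e_{i,l},0,\sigma_{i,l})$. Then, for every $i$, $l$ and $\tau\in\{\pm1\}^d$, append a selector with
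$$x=\tfrac12(\bar p\,e_0-\tau_le_{i,l}),\qquad z=\tfrac1{\sqrt2}(e_0+e_{i,\tau}),$$
labeled $+1$ exactly when $\tau=\sigma_i$.

By (6), $r=0$ and the total squared error of the source is at most $5md\le TL$. Since $T>5B^2$, the number of examples is
$$md(1+2^d)\le m4^d\le m(2+T/B^2)\le T.$$

Let $a^*=v+\sum_{i,l}\sigma_{i,l}e_{i,l}$ and $b^*=\sqrt2\,(4\sum_ie_{i,\sigma_i}-\frac32e_0)$. On selectors, $a^*\cdot x\in[-\frac32,\frac12]$, while $b^*\cdot z$ is $\frac52$ for positive labels and $-\frac32$ for negative ones. So these weights separate. Moreover, $\|a^*-v\|^2=md\le A^2$ and $\|b^*\|^2\le37m\le B^2$. Finally, $md\ge\mu/740$. □

**Remark.** Lemma 3 does not require the new part of the score to be linear. For any class of new scores, the term $B^2\log(2+T/B^2)$ in the upper bound can be replaced by the logarithm of its uniform covering number on the pool at scale $\frac12$.

### 4.3. A computational barrier

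The learner of Theorem 6 takes time exponential in $B^2$, while Algorithm 1 takes linear time. Such a gap is unavoidable, in the spirit of Blum's separation of PAC and mistake-bound learning [7].

We assume that there are pseudorandom functions computed by polynomial-time constructible $\mathrm{NC}^1$ circuits. This follows from the decisional Diffie–Hellman assumption [19].

**Theorem 7.** *Under this assumption, fix $\eta>0$ and any randomized polynomial-time learner. There are arbitrarily long sequences as in Theorem 6, with $L=1$, $\varepsilon=0$, $A\le T$ and $B\le T^\eta$, on which the learner makes at least $T^{1-\eta}$ expected mistakes.*

**Proof.** Let $F_s$ be the pseudorandom function with key $s\in\{\pm1\}^n$. Append a constant bit $s_0=1$ to the key, and let $m=n^C$ for a large integer $C$.

By Barrington's theorem [2], for each input $j\le m$ the map $s\mapsto F_s(j)$ has an efficiently constructible branching program. Its size is bounded by a polynomial in $n$ that does not depend on $C$. We normalize each program as follows.

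- It has layers $0,\dots,\Lambda$, with one start node and one sink.
- Each edge carries a literal in the key bits, and is *open* if that literal holds. Every node except the sink has exactly one open outgoing edge.
- A designated edge lies on the open path from the start exactly when $F_s(j)=+1$.

The constant bit supplies the unconditional edges needed for this form. Take the disjoint union of the $m$ programs.

For each edge, create an example with $x=(e_{\rm head}-e_{\rm tail})/2$ and with $z=\pm e_i$ encoding its literal. Thus $s\cdot z=1$ on open edges and $s\cdot z=-1$ on closed ones. The label is $+1$ exactly when the edge lies on the open path.

Let $y^\circ$ be the label of the same edge under the all-ones key. For each edge, add the balancing example $(-y^\circ x,e_*,+1)$, where $e_*$ is a fresh coordinate. All paths through a program have the same sum of $x$, so $\sum_ty_tx_t=0$. Hence $v=0$ is an exact logistic regression solution, with $\varepsilon=0$ and $L=1$. No instance depends on $s$.

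We now construct a separator. For a node in layer $l$, let $\psi=l$ if the node is on the open path, and $\psi=2\Lambda-l$ otherwise. Give the node old weight $2(\psi-(\Lambda+1)l)$, and put $b^*=(\Lambda+1)s+(3\Lambda+2)e_*$.

An open edge has score $\psi({\rm head})-\psi({\rm tail})$. This equals $1$ on the path. Any other open edge has its tail off the path, so its score is at most $-1$. A closed edge has score at most $2\Lambda-2(\Lambda+1)<-1$. Since $|a^*\cdot x|\le3\Lambda+1$, the balancing examples have score at least $1$.

Thus $B\le\operatorname{poly}(n)$, $A\le\sqrt m\operatorname{poly}(n)$ and $m\le T\le m\operatorname{poly}(n)$, with polynomials independent of $C$.

Present the $m$ designated edges first. Their labels are $F_s(1),\dots,F_s(m)$. Under a truly random function, the learner would err in a uniformly chosen one of these rounds with probability $\frac12$. By pseudorandomness, it makes $(\frac12-o(1))m$ mistakes on average over the key. Taking $C$ large proves the claim. □

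On these same sequences, Theorem 6 guarantees $O(T^{2\eta}\log T)$ mistakes with unlimited computation.

## 5. Conclusion

We determined, up to universal constants, the worst-case value of a source classifier in three heterogeneous OTL models. With added features and no unlabeled data, the two known bounds are optimal. With unlabeled data, a nearly optimal source removes its features from the mistake bound whatever its accuracy, and it does so even when those features never appear in the stream. The gain needs a large pool and a small source gradient, and Theorem 2 shows exactly how large and how small.

Two questions remain open: the sharp finite-pool version of Theorem 4, and which restricted kinds of unknown distribution shift admit efficient transfer.

## Appendix A

### A.1. Proof of Lemma 1

Discard the zero directions. Let $V_j=\sum_{i\le j}\|q_i\|^2$ and $\eta_j=A/\sqrt{V_j}$. Since projection is nonexpansive,
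$$q_j\cdot(u^*-u_j)\le\frac{\|u_j-u^*\|^2-\|u_{j+1}-u^*\|^2}{2\eta_j}+\frac{\eta_j}2\|q_j\|^2.$$
The steps are nonincreasing and $K$ has diameter $2A$, so the first terms sum to at most $2A\sqrt{V_n}$. The second terms sum to at most $A\sqrt{V_n}$, because $\|q_j\|^2/\sqrt{V_j}\le2(\sqrt{V_j}-\sqrt{V_{j-1}})$. □

### A.2. Proof of Lemma 2

Squared Hellinger distance is subadditive over products, and total variation is at most $\sqrt2\operatorname{Hel}$. So, before any round, the laws of the learner's information under two sign vectors differing only at $j$ are within total variation $\frac12$.

On any instance in $H_j$, the two problems have opposite labels. The two conditional mistake probabilities therefore sum to at least $\frac12$. Averaging over $\sigma$ and summing over $j$ and $t$ gives $Tm\pi/4$. □

### A.3. Proof of Proposition 1

We use a second-moment stability argument in the manner of [11]. Define
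$$F(u;x,y)=(y-\varphi(u\cdot x))x-\mathbb E\big[(y'-\varphi(u\cdot x'))x'\big],$$
where $(x',y')$ is a fresh example. This function has norm at most $4$, is 2-Lipschitz in $u$, and has mean zero for each fixed $u$. With $F_i=F(v;x_i,y_i)$, empirical optimality gives $r=-\frac1N\sum_iF_i$.

Replacing one training example changes the gradient of the objective by at most $4/N$. By strong convexity, it moves $v$ by at most $\beta=4/(\lambda N)$.

Let $E_i$ average over the $i$-th example, and let $P_i=I-E_i$. These are commuting orthogonal projections in $L^2$. Stability gives $\|E_iF_i\|\le2\beta$, and $\|P_jF_i\|\le2\beta$ for $j\ne i$. Hence, for $j\ne i$,
$$\mathbb E[P_iF_i\cdot P_jF_j]=\mathbb E[P_iP_jF_i\cdot P_jP_iF_j]\le4\beta^2.$$
Also $\mathbb E\|P_iF_i\|^2\le16$. It follows that
$$\mathbb E\|r\|\le2\beta+\sqrt{16/N+4\beta^2}\le4/\sqrt N+4\beta.\qquad\square$$

### A.4. Proof of Lemma 3

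Let $c=\sum_t(p(x_t)x_t+\lambda v)$, so that $\sum_ty_tx_t=c+Tr$. Choose $a\in K$ to minimize the convex function
$$\sum_t|a\cdot x_t+\gamma(x_t,z_t)|-a\cdot c,$$
and put $f_t=a\cdot x_t+\gamma(x_t,z_t)$.

By optimality there are $g_t\in[-1,1]$ with $g_tf_t=|f_t|$ such that $(\sum_tg_tx_t-c)\cdot(a'-a)\ge0$ for all $a'\in K$. Averaging $g_t$ over equal instances preserves both conditions, so we may take $g_t$ to be a function of the instance. The classifier is $\operatorname{sign}g_t$. It makes at most $Z=\sum_t|y_t-g_t|$ mistakes.

Let $f_t^*=a^*\cdot x_t+\gamma_t^*$. We have $(y_t-g_t)f_t\le0$ and $(y_t-g_t)f_t^*\ge|y_t-g_t|-2\ell(y_tf_t^*)$. Therefore
$$Z-2\sum_t\ell(y_tf_t^*)\le\sum_t(y_t-g_t)(f_t^*-f_t)\le T\,r\cdot(a^*-a)+\frac Z2\le2AT\varepsilon+\frac Z2.$$
Rearranging proves the lemma. □
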